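# Sharp Error Bounds for High-Dimensional Linear Interpolation of Continuous Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear interpolation on simplices remains practical when data is sparse and the dimension is large. Lux, Watson, Chang, Hong, and Cameron bounded its error for functions with a Lipschitz gradient, in terms of the dimension, an edge length, a singular value, and the distance to a vertex. This paper removes the differentiability assumption. For every second order modulus of smoothness and every dimension $d\ge2$, the worst case error over configurations with given values of these four parameters is determined up to absolute constants. Inside simplices of bounded radius, the worst case error stays bounded as the dimension grows exactly when the modulus satisfies a Dini condition. The best dimension-free constant there is found for every Hölder–Zygmund class of order at most two. When the gradient has a concave modulus of continuity, the exact worst case error is found at every point of a regular simplex.

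**Keywords** interpolation · extrapolation · high dimension · error bound · modulus of smoothness

## 1 Introduction

Piecewise linear models are used for prediction from scattered data [9] and for optimization without derivatives [5]. They need only $d+1$ observations in dimension $d$, so they remain available when richer models cannot be built. A useful error bound for such a model must state its dependence on $d$, and should ask little of the unknown function.

Let $S\subset\mathbb R^d$ be convex, let $x_0,\dots,x_d\in S$ be the vertices of a $d$-simplex $T$, and let $\hat f$ be the affine function that agrees with $f:S\to\mathbb R$ at these vertices. All norms are Euclidean unless marked otherwise. Let $\sigma_d$ be the smallest singular value of $M=(x_1-x_0,\dots,x_d-x_0)$. For $z\in S$ put
$$k=\max_j\|x_j-x_0\|,\qquad r=\|z-x_0\|.$$
The main theorem of Lux et al. [9] states that if $S$ is open and $\nabla f$ is $\gamma$-Lipschitz on $S$, then
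$$|f(z)-\hat f(z)|\le\frac{\gamma r^2}{2}+\sqrt d\,\frac{\gamma k^2}{\sigma_d}\,r. \tag{1}$$

A single crease in the graph of $f$ makes (1) inapplicable. This work replaces $\gamma$ by a modulus $\omega$ that bounds the second differences of $f$. Every continuous function on a compact convex set has such a modulus. For $d\ge2$, the worst case error with given $d,k,\sigma_d,r$ is shown to lie between $B/33$ and $57B$, where
$$B=\underbrace{\frac{\sqrt d\,r}{2\sigma_d}\sum_{j=1}^{\lfloor\log_2d\rfloor}\omega(2^{-j/2}k)}_{B_1}
+\underbrace{r\int_k^{\max\{r,k\}}\frac{\omega(t)}{t^2}\,dt}_{B_2}
+\underbrace{r\int_{\min\{r,\tau\}}^{\tau}\frac{\omega_\kappa(t)}{t^2}\,dt}_{B_3} \tag{2}$$
and
$$\tau=\frac{\sigma_d}{\sqrt d},\qquad \kappa=\sqrt{\frac{dk^2}{\sigma_d^2}-d+1},\qquad \omega_\kappa(t)=\min_{1\le a\le\kappa}\frac{\kappa}{a}\,\omega(at).$$
A companion bound reduces, for Lipschitz gradients, to (1) with its second term halved.

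Inside the simplex, exact constants are obtained. If $\omega(t)=\gamma t^\alpha$ with $0<\alpha\le2$, and $T$ lies in a ball of radius $R$, then
$$|f(z)-\hat f(z)|\le\frac{\gamma R^\alpha}{2(2^{\alpha/2}-1)},\qquad z\in T, \tag{3}$$
and no smaller constant is valid in all dimensions.

Section 2 reviews earlier bounds, and Section 3 defines the smoothness classes. Section 4 proves the upper bounds, and Section 5 determines the worst cases. Section 6 discusses consequences and limitations, and Section 7 summarizes.

## 2 Multivariate Linear Interpolation

The closest earlier results fall into two groups, according to what they assume about $f$.

### 2.1 Differentiable Functions

For a Lipschitz gradient and $z=\sum_iw_ix_i\in T$, the sharp bound is $\frac\gamma2\sum_iw_i\|x_i-z\|^2$; see Waldron [14] and Kilizhekov [8]. Stämpfle [13] gives sharp estimates on $T$ under several other continuity and differentiability assumptions.

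Cao, Wen, and Yuan [4] treat points outside $T$. Their bounds are sharp in the plane, and under additional conditions in higher dimension. For gradients that are Lipschitz on all of $\mathbb R^d$, the duality theory of Bołbotowski and Bouchitté [2] expresses the worst case as a transport problem. It is known that the second term of (1) can be halved [4,5], and no novelty is claimed here for the Lipschitz case.

For a derivative with a concave modulus of continuity, the exact univariate error goes back to Malozemov [10]. Related exact results for multilinear splines on boxes appear in [1].

### 2.2 Bounded Second Differences

Brudnyi and Kalton [3, Section 3] show that if all second differences of a continuous function on $T$ are at most $\varepsilon$ in magnitude, then the error on $T$ is at most $(\frac12\lceil\log_2d\rceil+1)\varepsilon$. An entropy function shows that the logarithm is necessary. Dilworth, Howard, and Roberts [6] find the exact constant in the one-sided problem. These bounds do not use the decay of second differences at small steps, so in the setting of (3) they grow like $\log d$. Step-dependent errors along a segment are studied by Házy and Páles [7], among others.

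Several classical ideas are used below. The random averaging in Lemma 1 is a form of Maurey's empirical method [12]. The geometric series in Lemma 2 is related to the arguments of [6,7], and the integrals in (2) are of Marchaud type [11]. The functions in Lemma 4 adapt the entropy example of [3] to a prescribed modulus.

## 3 Measuring Smoothness

Write $\Delta_uf(y)=f(y+u)-2f(y)+f(y-u)$. A *modulus* is a function $\omega(t)=\psi(t^2)$, where $\psi:[0,\infty)\to[0,\infty)$ is continuous, concave, not identically zero, and $\psi(0)=0$. It follows that
$$\omega(t)\ \text{is nondecreasing},\qquad \omega(t)/t^2\ \text{is nonincreasing}. \tag{4}$$
For any $\kappa\ge1$, the function $\omega_\kappa$ also satisfies (4), and $\omega(t)\le\omega_\kappa(t)\le\omega(\kappa t)$.

The class $Z_\omega(S)$ consists of the continuous functions $f:S\to\mathbb R$ such that
$$|\Delta_uf(y)|\le\omega(\|u\|)\qquad\text{whenever } y\pm u\in S.$$
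The moduli $\gamma t^\alpha$, $0<\alpha\le2$, give the Hölder–Zygmund classes. A function with a $\gamma$-Lipschitz gradient has modulus $\gamma t^2$.

Concavity costs at most a factor of four. Let $f$ be continuous and not affine on a compact convex set, and let $\omega_2(t)=\sup_{y,\,\|u\|\le t}|\Delta_uf(y)|$. The standard inequality $\omega_2(nt)\le n^2\omega_2(t)$ for positive integers $n$ gives $\omega_2(s)\le2(1+s^2/t^2)\omega_2(t)$. Hence
$$\omega(s)=\inf_{t>0}2(1+s^2/t^2)\,\omega_2(t)$$
is a modulus with $\omega_2\le\omega\le4\omega_2$.

The bounds are expressed through the sums
$$\Phi_n(t)=\frac12\sum_{j=1}^{\lfloor\log_2n\rfloor}\omega(2^{-j/2}t),\qquad \Phi_\infty(t)=\frac12\sum_{j=1}^{\infty}\omega(2^{-j/2}t).$$
Thus $\Phi_1=0$, and (4) gives $\omega(t)\le4\Phi_n(t)$ for $n\ge2$. For $t>0$, the sum $\Phi_\infty(t)$ is finite exactly when the *Dini condition* $\int_0^1\omega(s)\,ds/s<\infty$ holds. For $\omega(t)=\gamma t^\alpha$, the value $\Phi_\infty(R)$ is the right side of (3).

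Finally, put $\rho=r/\tau=\sqrt d\,r/\sigma_d$, so that $B_1=\rho\,\Phi_d(k)$. The squared singular values of $M$ sum to at most $dk^2$. Therefore
$$\sigma_d\le k,\qquad \kappa\ge1,\qquad \|M\|\le\kappa\sigma_d,\qquad \tau\le\kappa\tau\le k, \tag{5}$$
where $\|M\|$ is the largest singular value.

## 4 Theoretical Error Bounds

With no derivative available, the error is written directly as a weighted sum of second differences. Randomization keeps the steps short in mean square, and concavity of $\psi$ turns this into a bound. Throughout this section $S$ is convex, $\omega$ is a modulus, and $f\in Z_\omega(S)$.

**Lemma 1** Let $N=2^m$ with $m\ge1$, and let $Y_1,\dots,Y_N$ be exchangeable random points taking finitely many values in $S$. Put $V=\frac12\mathbb E\|Y_1-Y_2\|^2$. Then
$$\Big|\mathbb Ef(Y_1)-\mathbb Ef\Big(\frac1N\sum_{i=1}^NY_i\Big)\Big|\le\frac12\sum_{j=1}^m\psi(2^{-j}V).$$

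*Proof.* Let $A_j$ be the average of the first $2^j$ points. For $1\le j\le m$ let
$$u_j=2^{-j}\sum_{i=1}^{2^{j-1}}\big(Y_i-Y_{i+2^{j-1}}\big).$$
Swapping the two points of one pair preserves the joint distribution, so distinct summands have expected inner product zero. Hence $\mathbb E\|u_j\|^2=2^{-j}V$.

The points $A_j\pm u_j$ are the averages of the two halves of the first $2^j$ points, and both are distributed as $A_{j-1}$. By Jensen's inequality,
$$|\mathbb Ef(A_{j-1})-\mathbb Ef(A_j)|=\tfrac12|\mathbb E\Delta_{u_j}f(A_j)|\le\tfrac12\mathbb E\psi(\|u_j\|^2)\le\tfrac12\psi(2^{-j}V).$$
Sum over $j$. □

**Lemma 2** Let $y=\sum_{i=0}^nw_iy_i$ be a convex combination of points of $S$, with $n\ge1$, and let $v^2=\sum_iw_i\|y_i-y\|^2$. Then
$$\Big|\sum_{i=0}^nw_if(y_i)-f(y)\Big|\le\min\Big\{\Phi_\infty(v),\ \Phi_n(v)+\tfrac32\omega(v)\Big\}.$$

*Proof.* For the first bound, apply Lemma 1 to independent points that equal $y_i$ with probability $w_i$, so that $V=v^2$. As $m\to\infty$ their average tends to $y$ in probability. Since $f$ is bounded and continuous on the convex hull of the $y_i$, the bound follows.

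For the second bound, let $m=\lfloor\log_2n\rfloor+1$ and $N=2^m\ge n+1$. Start with $w^{(1)}=w$. Given a probability vector $w^{(l)}$,
$$\sum_i\lfloor2Nw_i^{(l)}\rfloor>2N-(n+1)\ge N.$$
So there is a probability vector $b^{(l)}\le2w^{(l)}$ whose entries are multiples of $1/N$. Then $w^{(l+1)}=2w^{(l)}-b^{(l)}$ is again a probability vector, and $w=\sum_{l\ge1}2^{-l}b^{(l)}$. Define
$$p_l=\sum_iw_i^{(l)}y_i,\quad q_l=\sum_ib_i^{(l)}y_i,\quad u_l=q_l-p_l,\quad v_l^2=\sum_ib_i^{(l)}\|y_i-q_l\|^2.$$
Decomposing the variance gives
$$\sum_l2^{-l}\big(v_l^2+\|q_l-y\|^2\big)=v^2. \tag{6}$$

Since $p_1=y$ and $p_{l+1}=p_l-u_l$, every function $g$ that is bounded on the hull satisfies the telescoping identity
$$\sum_l2^{-l}g(q_l)-g(y)=\sum_l2^{-l}\Delta_{u_l}g(p_l).$$
Taking $g=\|\cdot-y\|^2$ and using (6) shows that $\sum_l2^{-l}\|u_l\|^2\le v^2/2$. Taking $g=f$ and using concavity then gives
$$\Big|\sum_l2^{-l}f(q_l)-f(y)\Big|\le\psi(v^2/2)\le\omega(v). \tag{7}$$

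For each $l$, list $y_i$ exactly $Nb_i^{(l)}$ times and order the list uniformly at random. Its average is $q_l$, and Lemma 1 applies with $V=Nv_l^2/(N-1)\le2v_l^2$. Averaging over $l$, with (6) and concavity, gives
$$\Big|\sum_iw_if(y_i)-\sum_l2^{-l}f(q_l)\Big|\le\frac12\sum_{j=1}^m\psi(2^{1-j}v^2)=\tfrac12\omega(v)+\Phi_n(v).$$
Add (7). □

**Lemma 3** Let $y,\ y+e,\ y+h,\ y+e+h\in S$, where $\|e\|\le t$, $\|h\|\le\kappa t$, and $\kappa\ge1$. Then
$$|f(y+e+h)-f(y+h)-f(y+e)+f(y)|\le4\omega_\kappa(t).$$
If $\|h\|\le t$, the left side is at most $2\omega(t)$.

*Proof.* The expression equals $\Delta_{(e+h)/2}f(c)-\Delta_{(e-h)/2}f(c)$, where $c=y+(e+h)/2$. This proves the second claim.

For the first, fix $a\in[1,\kappa]$ and cut $h$ into $\lceil\kappa/a\rceil\le2\kappa/a$ equal parts. The expression is the sum of the corresponding expressions for the smaller parallelograms, and each of these is at most $2\omega(at)$ in magnitude. Minimize over $a$. □

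**Theorem 1** Let $d\ge2$ and $z\in S\setminus\{x_0\}$. With the notation of (2),
$$|f(z)-\hat f(z)|\le B_1+14\rho\,\omega(k)+B_2+13B_3\le57B.$$

*Proof.* Assume $x_0=0$ and $f(0)=0$. Let $\lambda=M^{-1}z$, so that
$$\hat f(z)=\sum_j\lambda_jf(x_j),\qquad \|\lambda\|\le r/\sigma_d,\qquad \|\lambda\|_1\le\rho.$$
Let $\lambda^\pm$ be the positive and negative parts of $\lambda$, and put $p_\pm=\|\lambda^\pm\|_1$ and $h_\pm=M\lambda^\pm$. Then $h_+-h_-=z$, and $\|h_\pm\|\le\kappa r$ by (5).

Let $P$ be the power of two, with integer exponent, such that $\rho\le P<2\rho$. The points $h_\pm/P$ lie in $T$. Define
$$D=P\big(f(h_+/P)-f(h_-/P)\big).$$

When $p_\pm>0$, apply Lemma 2 first to $x_1,\dots,x_d$ with weights $\lambda_j^\pm/p_\pm$. Then apply it to the two points $0$ and $h_\pm/p_\pm$, with weight $p_\pm/P$ on the latter. In both cases $v\le k$, so
$$\Big|\sum_j\lambda_j^\pm f(x_j)-Pf(h_\pm/P)\Big|\le p_\pm\big(\Phi_d(k)+\tfrac32\omega(k)\big)+\tfrac32P\omega(k).$$
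This also holds when $p_\pm=0$. Adding the two estimates gives
$$|\hat f(z)-D|\le B_1+8\rho\,\omega(k). \tag{8}$$
It remains to compare $D$ with $f(z)$.

*Case $\rho\ge1$.* Here $P=2^n$ with $n\ge0$. The parallelogram with vertices $0,\ z/P,\ h_-/P,\ h_+/P$ lies in $S$, and its sides have length at most $k$ by (5). Lemma 3 gives $|D-Pf(z/P)|\le2P\omega(k)$. Also
$$\begin{aligned}
|f(z)-Pf(z/P)|&=\Big|\sum_{j=1}^n2^{j-1}\Delta_{z/2^j}f(z/2^j)\Big|\le\sum_{j=1}^n2^{j-1}\omega(2^{-j}r)\\
&\le r\int_{r/P}^r\frac{\omega(t)}{t^2}\,dt\le P\omega(k)+B_2.
\end{aligned}$$
Hence $|f(z)-D|\le6\rho\,\omega(k)+B_2$.

*Case $\rho<1$.* Here $P=2^{-n}$ with $n\ge0$, and $2^nr\le\tau$. For $0\le j\le n$ the points $2^jh_\pm$ lie in $T$. Put $D_j=f(2^jh_+)-f(2^jh_-)$, so that $D=2^{-n}D_n$. Lemma 3 gives $|f(z)-D_0|\le4\omega_\kappa(r)$.

For $j<n$ let $c_j=2^j(h_++h_-)$, the midpoint of the two points $2^{j+1}h_\pm$. Then
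$$D_{j+1}=\Delta_{2^jz}f(c_j)+2\big(f(c_j)-f(2^{j+1}h_-)\big).$$
By Lemma 3 with $y=h=2^jh_-$ and $e=2^jz$, the difference in parentheses is within $4\omega_\kappa(2^jr)$ of $D_j$. Therefore $|D_{j+1}-2D_j|\le9\omega_\kappa(2^jr)$, and
$$|D-D_0|\le9\sum_{j=0}^{n-1}2^{-j-1}\omega_\kappa(2^jr)\le9r\int_r^{2^nr}\frac{\omega_\kappa(t)}{t^2}\,dt\le9B_3.$$
Moreover $(1-\rho)\omega_\kappa(r)\le B_3$ and $\omega_\kappa(r)\le\omega(\kappa\tau)\le\omega(k)$, so $\omega_\kappa(r)\le B_3+\rho\,\omega(k)$. Hence $|f(z)-D|\le4\rho\,\omega(k)+13B_3$.

In both cases (8) gives the first inequality. The second follows from $\rho\,\omega(k)\le4B_1$. □

The next bound has a closed form and loses no constant factor against (1).

**Corollary** If $\omega(t)=\gamma t^\alpha$ with $0<\alpha\le2$, then for every $z\in S$,
$$|f(z)-\hat f(z)|\le\frac{\gamma\,(2+2\rho)^{1-\alpha/2}\,(r^2+\rho k^2)^{\alpha/2}}{2(2^{\alpha/2}-1)}.$$
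For $\alpha=2$ the right side is $\gamma r^2/2+\sqrt d\,\gamma k^2r/(2\sigma_d)$.

*Proof.* Keep the preceding notation, and form two measures of total mass $1+\rho$. The first places mass $\lambda_j^+$ at each $x_j$. The second places mass $\lambda_j^-$ at each $x_j$ and mass $1$ at $z$. Both place their remaining mass at $0$.

The measures have the same barycenter, and their integrals of $f$ differ by $\hat f(z)-f(z)$. After normalization their variances satisfy $(1+\rho)(v_+^2+v_-^2)\le r^2+\rho k^2$. Lemma 2 and concavity give
$$|f(z)-\hat f(z)|\le(1+\rho)\big(\Phi_\infty(v_+)+\Phi_\infty(v_-)\big)\le(2+2\rho)\,\Phi_\infty\Bigg(\sqrt{\frac{r^2+\rho k^2}{2+2\rho}}\Bigg).\qquad\square$$

Each term of (2) has its own source. The term $B_1$ collects the roughness of $f$ at scales between $k/\sqrt d$ and $k$. The term $B_2$ appears only for distant points, and $B_3$ only for points very near $x_0$. The next section matches each term with an example.

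## 5 Worst Case Analysis

Call $F:[0,\infty)\to\mathbb R$ *admissible* if it is continuous, $F(0)=0$, and $F'$ exists and is nondecreasing and concave on $(0,\infty)$. For such $F$, the function $x\mapsto\Delta_tF(x)$ is nonnegative and nonincreasing on $[t,\infty)$. Thus
$$0\le\Delta_tF(x)\le F(2t)-2F(t),\qquad 0\le t\le x. \tag{9}$$
Call a modulus *regular* if $x\psi(x)$ is admissible. All the moduli $\gamma t^\alpha$, $0<\alpha\le2$, are regular.

Let $\Sigma_n\subset\mathbb R^n$ be the convex hull of the standard basis $e_1,\dots,e_n$, and let $\mathbf 1$ be the vector of ones. For $a>0$, define $\Gamma_n(a)$ as the supremum of $G(e_1)-G(\mathbf 1/n)$ over all continuous, permutation invariant functions $G$ on $\Sigma_n$ with $|\Delta_uG|\le\omega(a\|u\|)$.

**Lemma 4** For every modulus and every $n\ge2$,
$$\Gamma_n(a)\ge\max\Big\{\tfrac13\Phi_n(a),\ \Phi_n(a)-\tfrac54\omega(a)\Big\}.$$
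If $\omega$ is regular, then $\Gamma_n(a)\ge\Phi_n(a)$.

*Proof.* Rescale so that $a=1$. Suppose that $F$ is admissible and that
$$\tilde\psi(t):=\frac{F(2t)-2F(t)}t\le\psi(t),\qquad t>0.$$
Let $G(y)=\sum_iF(y_i)$. If $y\pm u\in\Sigma_n$, then $|u_i|\le y_i$, and so $\sum_i|u_i|\le1$. By (9) and Jensen's inequality, with the remaining weight placed at zero,
$$0\le\Delta_uG(y)\le\sum_i|u_i|\,\psi(|u_i|)\le\psi(\|u\|^2).$$
The function $H(x)=F(x)/x$ is nondecreasing, and $H(2t)-H(t)=\tilde\psi(t)/2$. With $m=\lfloor\log_2n\rfloor$, it follows that
$$\Gamma_n(1)\ge H(1)-H(1/n)\ge\frac12\sum_{j=1}^m\tilde\psi(2^{-j}). \tag{10}$$

If $\omega$ is regular, take the admissible function $F(x)=\frac x2\sum_{j=1}^K\psi(2^{-j}x)$. Then $\tilde\psi(t)=\psi(t)-\psi(2^{-K}t)$. Letting $K\to\infty$ in (10) proves the last claim.

For a general modulus, take $F(0)=0$ and $F''(x)=\psi(x/2)/(2x\ln2)$. This second derivative is nonnegative and nonincreasing, and $F'$ has at most a logarithmic singularity at zero. Hence $F$ is admissible. Now
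$$\tilde\psi(t)=\frac1t\int_0^{2t}\min\{x,2t-x\}F''(x)\,dx=\mathbb E\psi(t\xi)\le\psi(t),$$
where $\xi$ has probability density $\min\{1,(1-\xi)/\xi\}/\ln2$ on $(0,1)$. Since $\psi(t\xi)\ge\xi\psi(t)$ and $\mathbb E\xi=1/(4\ln2)>1/3$, inequality (10) gives $\Gamma_n(1)\ge\Phi_n(1)/3$.

Finally, the integer $s=\lceil\log_2(1/\xi)\rceil$ has mean $1+1/\ln2<5/2$, and
$$\sum_{j=1}^m\psi(2^{-j}\xi)\ge\sum_{j=1}^m\psi(2^{-j-s})\ge\sum_{j=1}^m\psi(2^{-j})-s\,\psi(1).$$
Taking expectations and using (10) gives the remaining bound. □

### 5.1 Arbitrary Evaluation Points

Let $\mathcal E=\mathcal E_\omega(d,k,\sigma_d,r)$ be the supremum of $|f(z)-\hat f(z)|$ over all simplices and points with the given parameters, all convex sets $S$ containing them, and all $f\in Z_\omega(S)$.

Requiring $S$ to be open, as in [9], does not change $\mathcal E$. To see this, restrict $f$ to the convex hull of $T$ and $z$, and choose an interior point $c$. For $0<\theta<1$, the function $f(c+\theta(x-c))$ belongs to $Z_\omega$ on an open convex neighborhood of that hull, and it tends to $f$ as $\theta\to1$.

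**Theorem 2** For every modulus, every $d\ge2$, all $0<\sigma_d\le k$, and all $r>0$,
$$B/33\le\mathcal E\le57B,\qquad \mathcal E\ge\rho\,\Gamma_d(k).$$

*Proof.* The upper bound is Theorem 1. For the lower bounds let $x_0=0$ and $Q=\mathbf 1\mathbf 1^t/d$.

*The term $B_1$.* Define $a\ge k$ by $a^2(1-1/d)+\sigma_d^2/d=k^2$, and take
$$M=a(I-Q)+\sigma_dQ,\qquad z=r\mathbf 1/\sqrt d.$$
The columns of $M$ have length $k$, its smallest singular value is $\sigma_d$, and $M^{-1}z=\rho\mathbf 1/d$.

The affine map $\pi(x)=\mathbf 1/d+(I-Q)x/a$ sends $x_j$ to $e_j$ for $j\ge1$, and sends both $0$ and $z$ to $\mathbf 1/d$. Its Lipschitz constant is $1/a\le1/k$. For any $G$ in the definition of $\Gamma_d(k)$, the function $f=G\circ\pi-G(\mathbf 1/d)$ therefore belongs to $Z_\omega(\pi^{-1}(\Sigma_d))$. It satisfies
$$\hat f(z)-f(z)=\rho\big(G(e_1)-G(\mathbf 1/d)\big).$$
Hence $\mathcal E\ge\rho\,\Gamma_d(k)\ge B_1/3$.

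*The term $B_2$.* Suppose $r>k$, and keep the same $M$ and $z$. Let $g(x)=x\int_1^x\omega(t)t^{-2}dt$, which extends continuously by $g(0)=0$. Its derivative is locally Lipschitz on $(0,\infty)$, with $g''(x)=2\psi'(x^2)$ almost everywhere, so $g$ is admissible. By (4),
$$g(2t)-2g(t)=2t\int_t^{2t}\frac{\omega(s)}{s^2}\,ds\le2\omega(t).$$
By (9), the function $f(x)=\frac12g(\langle x,\mathbf 1\rangle/\sqrt d)$ belongs to $Z_\omega$ on the half-space $\langle x,\mathbf 1\rangle\ge0$. Thus
$$\mathcal E\ge\tfrac12\big(g(r)-\rho g(\tau)\big)=\frac r2\int_\tau^r\frac{\omega(t)}{t^2}\,dt\ge\frac{B_2}2.$$

*The term $B_3$.* Suppose $r<\tau$. Let $b=d^{-1/2}(1,-1,1,-1,\dots)$, with last entry zero when $d$ is odd. Then $b\perp\mathbf 1$ and $2/3\le\|b\|^2\le1$. Take
$$M=\sigma_d(I-Q)+\kappa\sigma_dQ,\qquad z=rb/\|b\|,$$
which again have the prescribed parameters. Introduce the coordinates
$$s(x)=r+\frac{\langle x,\mathbf 1\rangle}{\kappa\sqrt d},\qquad \eta(x)=\langle x,b\rangle.$$
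The pair $(s,\eta)$ equals $(r,0)$ at $x_0$, equals $(r+\tau,\sigma_db_j)$ at $x_j$ for $j\ge1$, and equals $(r,r\|b\|)$ at $z$. All these points lie in the convex set $S=\{s\ge r,\ |\eta|\le s\}$. Define
$$\beta(x)=\frac{\omega_\kappa(x)}{x^2},\qquad \phi(s)=\int_s^{r+\tau}\beta(x)\,dx,\qquad f=\eta\,\phi(s).$$
Then $\hat f=0$ and $f(z)\ge\sqrt{2/3}\,B_3$. It will be shown that $f/24\in Z_\omega(S)$, which gives $\mathcal E\ge B_3/30$.

Let $y\pm u\in S$ have coordinates $(s\pm t,\eta\pm\delta)$. Replacing $u$ by $-u$ if necessary, assume $t\ge0$. If $t=0$ then $\Delta_uf(y)=0$, so let $t>0$. Membership in $S$ gives $t<s$ and $|\eta|,|\delta|\le s$. Put $U=\max\{\kappa t,|\delta|\}$, so that $U\le\|u\|$ and $U\le\kappa s$. Now
$$\begin{aligned}
\Delta_uf(y)&=(\eta+\delta)\big(\phi(s+t)-\phi(s)\big)+(\eta-\delta)\big(\phi(s-t)-\phi(s)\big)\\
&=\eta\,\Delta_t\phi(s)+\delta\big(\phi(s+t)-\phi(s-t)\big).
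\end{aligned}$$

If $t\ge s/2$, the first line and (4) give
$$|\Delta_uf(y)|\le(s+t)\int_s^{s+t}\beta+(s-t)\int_{s-t}^s\beta\le3\omega_\kappa(s)\le12\omega_\kappa(t)\le12\omega(U).$$

Suppose instead that $t<s/2$. For $s/2\le x<x'$, property (4) gives $\beta(x)\le4\beta(s)$ and
$$0\le\beta(x)-\beta(x')\le\beta(x)\Big(1-\frac{x^2}{x'^2}\Big)\le\frac{16\beta(s)}s(x'-x).$$
The second line therefore yields
$$|\Delta_uf(y)|\le16t^2\beta(s)+8|\delta|\,t\,\beta(s).$$
Here $t^2\beta(s)\le\omega_\kappa(t)\le\omega(U)$. If $U\ge s$, choosing $a=U/s$ in the definition of $\omega_\kappa(s)$ gives
$$|\delta|\,t\,\beta(s)\le\frac{|\delta|}s\cdot\frac{\kappa t}U\,\omega(U)\le\omega(U).$$
If $U<s$, choosing $a=1$ gives $\beta(s)\le\kappa\omega(s)/s^2\le\kappa\omega(U)/U^2$, with the same conclusion. Thus $|\Delta_uf(y)|\le24\omega(\|u\|)$ in every case.

Since $\tau\le k$, at most one of $B_2$ and $B_3$ is nonzero. Hence $B\le3\mathcal E+30\mathcal E$. □

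### 5.2 Points Inside the Simplex

Let $\mathcal I_d(R)$ be the supremum of $|f(z)-\hat f(z)|$ over all $d$-simplices $T$ contained in a ball of radius $R$, all $z\in T$, and all $f\in Z_\omega(T)$.

**Theorem 3** For every modulus, every $d\ge1$, and every $R>0$,
$$\Phi_d(R)-\tfrac54\omega(R)\le\mathcal I_d(R)\le\min\Big\{\Phi_\infty(R),\ \Phi_d(R)+\tfrac32\omega(R)\Big\}.$$
In particular, $\sup_d\mathcal I_d(R)$ is finite if and only if $\omega$ satisfies the Dini condition. If $\omega$ is regular, then $\mathcal I_d(R)\ge\Phi_d(R)$ and
$$\sup_d\mathcal I_d(R)=\lim_{d\to\infty}\mathcal I_d(R)=\Phi_\infty(R).$$
Thus (3) holds, and its constant is the smallest that is valid in all dimensions.

*Proof.* Let $z=\sum_iw_ix_i\in T$, and let $c$ be the center of the ball. Then
$$\sum_iw_i\|x_i-z\|^2\le\sum_iw_i\|x_i-c\|^2\le R^2,$$
so the upper bound follows from Lemma 2.

For the lower bounds take $T=R\,\Sigma_{d+1}$, and identify its affine hull isometrically with $\mathbb R^d$. Its circumradius is less than $R$. Evaluating the error of $f(x)=G(x/R)$ at the centroid shows that $\mathcal I_d(R)\ge\Gamma_{d+1}(R)$. Apply Lemma 4, and note that $\Phi_d(R)$ increases to $\Phi_\infty(R)$. □

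### 5.3 Differentiable Functions

When smoothness is measured through the gradient, the exact constant can be found in each fixed dimension. The identity (11) below is a first derivative form of the edge formula in [14]. The additional ingredient is a family of extremal functions that covers every concave modulus of continuity.

**Theorem 4** Let $\chi:[0,\infty)\to[0,\infty)$ be continuous and concave, with $\chi(0)=0$. Let $f$ be continuously differentiable near $T$, with $\|\nabla f(x)-\nabla f(y)\|\le\chi(\|x-y\|)$ on $T$. If $T$ has diameter $L$ and $z=\sum_iw_ix_i\in T$, then
$$|f(z)-\hat f(z)|\le\sum_{i<j}w_iw_j\int_0^{\|x_i-x_j\|}\chi(s)\,ds\le\frac d{2(d+1)}\int_0^L\chi(s)\,ds.$$
If $T$ is a regular simplex, the middle expression is the supremum of the error over all such $f$, at every $z\in T$. At the centroid of a regular simplex it equals the last expression.

*Proof.* Translate so that $z=0$. Since $\sum_iw_ix_i=0$,
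$$\begin{aligned}
\hat f(0)-f(0)&=\int_0^1\sum_iw_i\langle\nabla f(tx_i),x_i\rangle\,dt\\
&=\sum_{i<j}w_iw_j\int_0^1\langle\nabla f(tx_i)-\nabla f(tx_j),\,x_i-x_j\rangle\,dt.
\end{aligned}\tag{11}$$
The Cauchy–Schwarz inequality gives the first bound. The second follows from
$$\sum_{i<j}w_iw_j=\tfrac12\Big(1-\sum_iw_i^2\Big)\le\frac d{2(d+1)},$$
with equality at the centroid.

Now let $T$ be regular. For $0<a\le1$ define
$$f_a(x)=\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,aT)^2.$$
Its gradient is the nearest point projection onto $aT$, so
$$\|\nabla f_a(x)-\nabla f_a(y)\|\le\min\{\|x-y\|,aL\}.$$
In a regular simplex, $\langle x_i,x_i-x_j\rangle=\sum_lw_l\langle x_i-x_l,x_i-x_j\rangle\ge0$. Hence $tx_i$ projects to $ax_i$ when $t\ge a$, while $tx_i\in aT$ when $0\le t\le a$. Thus $\nabla f_a(tx_i)=\min\{t,a\}x_i$, and (11) gives
$$\hat f_a(0)-f_a(0)=\sum_{i<j}w_iw_j\int_0^L\min\{s,aL\}\,ds.$$

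Any piecewise linear interpolant $\tilde\chi$ of $\chi$ on $[0,L]$ lies below $\chi$. Being concave and nondecreasing, it is a nonnegative combination of the functions $\min\{s,aL\}$. The same combination of the $f_a$ satisfies the hypothesis and has error $\sum_{i<j}w_iw_j\int_0^L\tilde\chi$. Refining the partition completes the proof. □

## 6 Discussion

Theorem 3 shows that very little smoothness is needed to remove the dimension from the error inside a simplex. The constants in (3) for $\alpha=2,\ 1,\ 1/2$ are $0.5$ and approximately $1.207$ and $2.643$. The bounds reviewed in Section 2.2 grow like $\log d$ on each of these classes.

Outside the simplex, the factor $\sqrt d/\sigma_d$ of (1) is present in the worst case for every modulus. Fix $k,\sigma_d,r$ and let $d\to\infty$. Then $B_2$ is constant, and $B_3$ is eventually zero. If the Dini condition fails, Theorems 1 and 2 with Lemma 4 give $\mathcal E/B_1\to1$, so the leading constant is exact. For $\omega(t)=\gamma t^\alpha$, the lower bound $\mathcal E\ge\rho\,\Phi_d(k)$ shows that the Corollary is asymptotically within a factor $2^{1-\alpha/2}$ of $\mathcal E$.

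The upper bounds for $Z_\omega$ also hold for functions with values in a normed space, with absolute values replaced by norms. It suffices to compose $f$ with a norm one functional that attains the norm of the error. They therefore apply to the prediction of distribution functions in the Kolmogorov–Smirnov metric that is studied in [9].

The results have limitations. Theorems 2 and 3 describe the worst simplex with the given parameters, and a particular simplex may do better. Their extremal functions are only required to obey the modulus on $S$ or $T$, and a hypothesis on all of $\mathbb R^d$ may allow smaller bounds. The constants $33$ and $57$ have not been optimized.

## 7 Conclusion

The error bound of Lux et al. has been extended from Lipschitz gradients to arbitrary second order moduli of smoothness. For $d\ge2$, the new bound is optimal up to absolute constants in the modulus and all four parameters at once. Inside simplices of bounded radius, the Dini condition characterizes dimension-free error, and the best dimension-free constant is determined for every Hölder–Zygmund class of order at most two. For gradients with a concave modulus of continuity, the best bound inside a simplex of given diameter is determined in every dimension.
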